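# The Worst-Case Convergence Rate of Support Vector Exchange in Every Strongly Connected Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distributed parallel support vector machine (DPSVM) of Lu, Roychowdhury, and Vandenberghe trains a classifier by passing support vectors along the links of a strongly connected network. It is known to converge in finitely many rounds. We determine its worst-case rate on every network $G$. Let $R$ be the largest norm of a feature vector and $h^*$ the optimal objective value. Consider all data sets with $R^2h^*\le B$, in unrestricted dimension and with arbitrary placement. For $B$ large enough and $\varepsilon$ small enough, the worst-case number of synchronous rounds needed to reach relative error $\varepsilon$ in the dual objective is $\Theta(\kappa(G)B/\varepsilon)$, with absolute constants. Here $\kappa(G)$ is a min–max effective resistance that lies between the diameter $D$ and $D^2$. It equals $D^2$ whenever all links are two-way, and it separates directed networks of equal diameter. The lower bound holds on separable data with a positive definite Gram matrix, whether or not sites keep what they receive. If sites also relay the vectors they receive, $O(DB/\varepsilon)$ rounds suffice.

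**Index Terms**—Convergence rate, distributed data mining, effective resistance, lower bound, strongly connected networks (SCNs), support vector machine (SVM).

## I. INTRODUCTION

When training data are spread over many sites, a natural way to train a support vector machine (SVM) is to let each site solve its local problem and share only its support vectors (SVs). The number of rounds this takes depends on the network, and a designer would like to know how.

Syed *et al.* combined the local SVs once [2], and Caragea *et al.* repeated the exchange through a center [3]. Graf *et al.* arranged the sites in a tree with feedback, the cascade SVM [4]. Lu, Roychowdhury, and Vandenberghe allowed any strongly connected network (SCN) [1]. They proved that their algorithm, DPSVM, reaches the global optimum in finitely many rounds when the Gram matrix is positive definite, and they compared ring, cascade, random, and complete networks by experiment. Their theorem, however, gives no rate and does not distinguish one SCN from another.

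Related methods have guarantees of the same kind. Notarstefano and Bullo proved finite convergence of constraints consensus [5]. Carlone *et al.* did so for active constraints consensus, and reported numerical evidence that its running time on random problems is linear in the diameter [6]. Notarstefano proved finite convergence of a core-set version [7]. Daumé *et al.* remarked that two parties exchanging SVs may need linearly many rounds, and designed a different protocol for the plane [8]. Lower bounds are known for black-box distributed optimization [9], [10]. They concern a different model, and the distance across the network enters them linearly. We know of no earlier rate for SV exchange that is tight in the topology.

In this paper, we give such a rate for the synchronous algorithm. We associate with each SCN $G$ a number $\kappa(G)$, computable by convex programming, and prove the following for data with $R^2h^*\le B$, where $B\ge1$.

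- On every SCN, DPSVM reaches relative error $\varepsilon$ in the dual objective within $O(\kappa(G)B/\varepsilon)$ rounds (Theorem 1).
- On every SCN, for $B$ large enough and $\varepsilon$ small enough, some data set forces $\Omega(\kappa(G)B/\varepsilon)$ rounds (Theorem 2). Its dimension grows with the number of rounds.
- For the hard-margin problem with margin $\rho$ and large $R/\rho$, the worst-case time until all sites first classify the training set correctly is $\Theta(\kappa(G)R^2/\rho^2)$. This is the perceptron bound [12] multiplied by $\kappa(G)$.

Thus the finite convergence theorem of [1] can be improved to the rate $\kappa(G)B/t$, and on no network can it be improved further in these parameters. The dependence on the diameter is often quadratic, because an intermediate site forwards a vector only when that vector is one of its own SVs.

Several tools are borrowed. The recurrence that ends the upper bound is standard for block coordinate methods [11]. Potentials for cycle means go back at least to Karp [13]. Ghosh *et al.* optimized effective resistance over edge weights in undirected graphs [14]. Driving a hard instance from two distant sites is an idea of [9] and [10].

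Section II describes the algorithm and defines $\kappa(G)$. Sections III and IV prove the upper and lower bounds. Section V compares network configurations, and Section VI concludes.

## II. SUPPORT VECTOR EXCHANGE

### A. Problem

There are $L\ge2$ sites, joined by directed links $l\to m$ into an SCN $G$. We write $d(l,m)$ for the length of a shortest directed path from $l$ to $m$, and $D$ for the largest such length.

The $N$ training samples are partitioned among the sites. Sample $i$ has label $y_i=\pm1$ and feature vector $\phi(x_i)$. As in [1], the bias is absorbed by taking $x_i=[z_i;1]$. Put $u_i=y_i\phi(x_i)$ and $R=\max_i\|u_i\|$. The *margin* of sample $i$ at a weight vector $w$ is $\langle u_i,w\rangle$. The sample is classified correctly when its margin is positive.

### B. Support Vector Machine

Fix a penalty $\gamma>0$, and let

$$w(\alpha)=\sum_i\alpha_iu_i,\qquad J(\alpha)=\mathbf 1^T\alpha-\tfrac12\|w(\alpha)\|^2 .$$

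The SVM problem on a set $S$ of samples is to maximize $J(\alpha)$ subject to $0\le\alpha\le\gamma\mathbf 1$ and $\alpha_i=0$ for $i\notin S$. The SVs are the samples with $\alpha_i>0$. For the whole data set, we denote a solution by $\alpha^*$ and the optimal value by $h^*$.

A feasible $\alpha$ is optimal if and only if, for all $i\in S$,

$$\langle u_i,w(\alpha)\rangle\ge1\ \text{ if }\alpha_i<\gamma,\qquad \langle u_i,w(\alpha)\rangle\le1\ \text{ if }\alpha_i>0. \tag{1}$$

Since $J$ is quadratic,

$$J(\alpha')=J(\alpha)+\sum_i(\alpha_i'-\alpha_i)\big(1-\langle u_i,w(\alpha)\rangle\big)-\tfrac12\|w(\alpha')-w(\alpha)\|^2. \tag{2}$$

By (1), an optimal $\alpha$ has $\mathbf 1^T\alpha\ge\|w(\alpha)\|^2$. Therefore

$$\mathbf 1^T\alpha\le2J(\alpha)\le2h^*. \tag{3}$$

If $\gamma>2h^*$, no multiplier reaches $\gamma$, and every sample in $S$ has margin at least 1. We call this the *hard-margin case*. In this case $R^2h^*=R^2/(2\rho^2)$, where $\rho=1/\|w(\alpha^*)\|$.

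### C. Algorithm

Let $S^{1,m}$ be the data of site $m$. In round $t=1,2,\dots$, site $m$ solves the SVM problem on its working set $S^{t,m}$. It obtains multipliers $\alpha^{t,m}$, a weight vector $w^{t,m}$, a value $h^{t,m}$, and an SV set $V^{t,m}$, which it sends along its outgoing links. Then

$$S^{t+1,m}=S^{t,m}\cup\bigcup_{l\to m}V^{t,l}. \tag{4}$$

This is the synchronous DPSVM of [1]. We let it run indefinitely. If a local problem has several solutions, any one may be used.

In a *forgetful variant*, a site may discard from (4) any samples other than its own data and those just received. The update rule of active constraints consensus [6] is of this type. Our upper bound concerns (4), while our lower bound also covers all forgetful variants.

### D. Exchange Resistance

*Definition 1:* A pair $(f,\pi)$ of real functions on the sites is *admissible* if

$$(f(l)-f(m))^2\le1+\pi(m)-\pi(l)\quad\text{for every link }l\to m. \tag{5}$$

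The *exchange resistance* $\kappa=\kappa(G)$ is the maximum of $(\max f-\min f)^2$ over admissible pairs.

Inequality (5) gives $\pi(l)-\pi(m)\le d(l,m)$. The admissible pairs therefore form a compact convex set up to additive constants. The maximum is attained, and it can be found by solving one convex program for each pair of sites. Section V-A explains the name.

*Lemma 1—Diameter Bounds:* Every admissible pair satisfies

$$(f(l)-f(m))^2\le d(l,m)\,d(m,l)\quad\text{for all sites }l,m. \tag{6}$$

Moreover, $D\le\kappa\le D^2$.

*Proof:* Let $l\ne m$, $k=d(l,m)$, and $k'=d(m,l)$. Sum (5) along a shortest path from $l$ to $m$ and a shortest path back. The potential $\pi$ cancels, and the Cauchy–Schwarz inequality gives

$$(f(l)-f(m))^2(1/k+1/k')\le k+k'.$$

This is (6), which implies $\kappa\le D^2$.

Next, choose a site $s$ with $\max_m d(s,m)=D$. Put $f=d(s,\cdot)/\sqrt D$ and $\pi=-(1-1/D)\,d(s,\cdot)$. On a link $l\to m$, the difference $x=d(s,m)-d(s,l)$ lies in $[-D,1]$. Hence $(x-1)(x+D)\le0$, that is, $x^2/D\le1-(1-1/D)x$. The pair is admissible, so $\kappa\ge D$. ∎

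## III. PROOF OF THE UPPER BOUND

We show that slow progress forces the sites to agree, and that agreement forces them to be nearly optimal. Put $K=\lceil\kappa\rceil$, so that $D\le K\le2\kappa$.

*Lemma 2—Quadratic Gain:* If $V^{s,l}\subseteq S^{t,m}$, then

$$\|w^{t,m}-w^{s,l}\|^2\le2(h^{t,m}-h^{s,l}).$$

*Proof:* Apply (2) with $\alpha=\alpha^{t,m}$ and $\alpha'=\alpha^{s,l}$. Since $\alpha'$ is feasible for $S^{t,m}$, the sum in (2) is nonpositive by (1). ∎

Lemma 2 sharpens the monotonicity lemma of [1]. It applies when $l\to m$ and $t=s+1$, and also when $l=m$ and $t\ge s$. In particular, $h^{t+K,m}\ge h^{t,l}$ for all sites $l,m$.

*Lemma 3—Agreement:* Suppose that $h^{t+K,l}-h^{t,l}\le g$ for every site $l$. Then any two of the vectors $w^{s,l}$ with $t\le s\le t+K$ are within distance $\sqrt{32g}$ of each other.

*Proof:* By continuity, we may assume $g>0$. Lemma 2 shows that two such vectors at the same site are within $\sqrt{2g}$. Let $\bar w_l$ and $\bar h_l$ be the averages of $w^{s,l}$ and $h^{s,l}$ over $s=t,\dots,t+K-1$. For a link $l\to m$,

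$$\bar w_m-\bar w_l=\frac1K\sum_{s=t}^{t+K-1}(w^{s+1,m}-w^{s,l})-\frac{w^{t+K,m}-w^{t,m}}K .$$

By convexity of the squared norm and Lemma 2,

$$\|\bar w_m-\bar w_l\|^2\le\frac4K\sum_{s=t}^{t+K-1}(h^{s+1,m}-h^{s,l})+\frac{4g}{K^2}\le4(\bar h_m-\bar h_l)+\frac{8g}K .$$

Thus, for every unit vector $\xi$, the pair

$$f(l)=\sqrt{K/(8g)}\,\langle\xi,\bar w_l\rangle,\qquad\pi(l)=K\bar h_l/(2g)$$

is admissible. Definition 1 gives $\|\bar w_l-\bar w_m\|^2\le8g\kappa/K\le8g$ for all sites $l,m$. Each $w^{s,l}$ is within $\sqrt{2g}$ of $\bar w_l$, and $\sqrt{8g}+2\sqrt{2g}=\sqrt{32g}$. ∎

*Lemma 4—Optimality Gap:* Under the hypothesis of Lemma 3, every site $l$ satisfies

$$h^*-h^{t+K,l}\le2h^*R\sqrt{32g}.$$

*Proof:* Write $S$, $\alpha$, and $w$ for the working set and solution of site $l$ in round $t+K$. Apply (2) with $\alpha'=\alpha^*$. The terms with $i\in S$ are nonpositive by (1), so

$$h^*-h^{t+K,l}\le\sum_{i\notin S}\alpha_i^*\big(1-\langle u_i,w\rangle\big).$$

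Fix $i\notin S$. Follow a shortest path from the owner of $i$ to $l$, one link per round, timed to arrive in round $t+K$. The path starts no earlier than round $t$.

Sample $i$ is in the working set at the start of the path, and it passes to the next site whenever it is an SV. It does not reach $l$. Hence there are a site $m$ and a round $s\in[t,t+K]$ with $i\in S^{s,m}$ and $\alpha_i^{s,m}=0$. By (1) and Lemma 3,

$$1-\langle u_i,w\rangle\le\langle u_i,w^{s,m}-w\rangle\le R\sqrt{32g}.$$

Now sum over $i$ and use (3). ∎

*Theorem 1:* Run DPSVM on any SCN, with $R^2h^*\le B$ and $B\ge1$.

a) For $0<\varepsilon\le1$, every site satisfies $h^{t,l}\ge(1-\varepsilon)h^*$ in all rounds $t\ge521\,\kappa B/\varepsilon$.

b) In the hard-margin case, there is a round $t\le129\,\kappa B$ in which every site classifies all $N$ samples correctly.

*Proof:* Put $t_j=1+2Kj$ and $r_j=1-\min_lh^{t_j,l}/h^*$. The sequence $r_j$ is nonincreasing and lies in $[0,1]$. Since $\max_lh^{t_j+K,l}\le\min_lh^{t_{j+1},l}$, Lemmas 3 and 4 apply at $t=t_j$ with

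$$g_j=h^*(r_j-r_{j+1}).$$

Lemma 4 gives $r_{j+1}^2\le128B(r_j-r_{j+1})$. Whenever $r_{j+1}>0$, it follows that

$$\frac1{r_{j+1}}-\frac1{r_j}\ge\frac1{128B+r_{j+1}}\ge\frac1{128B+1}.$$

Hence $r_j\le\varepsilon$ for $j=\lceil(128B+1)/\varepsilon\rceil\le130B/\varepsilon$. For this $j$ we have $t_j\le521\kappa B/\varepsilon$, which proves a).

For b), note that $\sum_jg_j\le h^*$. Some $j\le\lfloor32B\rfloor$ therefore has $32R^2g_j<1$. In round $t_j\le129\kappa B$, each sample has margin at least 1 at its owner. By Lemma 3, its margin at every other site is at least $1-R\sqrt{32g_j}>0$. ∎

## IV. PROOF OF THE LOWER BOUND

For Theorem 1 to be tight, the local classifiers must stay apart while their values rise about as slowly as Lemma 2 permits. We prescribe such a trajectory from an optimal pair $(f,\pi)$, and then build data that force it.

The difficulty is that a site sees all its own samples from the start and forgets nothing. A sample that determines its classifier in round $t$ must be inactive in every other round. We therefore give each site one *lock* per round. A lock becomes active only when two matching *keys* arrive. The keys are released, one per round, by the two sites at which $f$ is extreme.

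### A. Construction

Let $W\ge9$ and $a>0$, and let $M$ be an integer with

$$4\kappa\le M\le\frac{W\kappa}{640\max\{a,a^2\}}. \tag{7}$$

Put $T=M-D$. Throughout this section, rounds range over $1,\dots,T$ and $\sigma$ ranges over $\{+,-\}$.

Take an optimal pair in Definition 1. Shift $\pi$ so that $0\le\pi\le D$. Shift and scale $f$ to a function $F$ with minimum $-1$ and maximum $1$. Then

$$(F(l)-F(m))^2\le\frac4\kappa\big(1+\pi(m)-\pi(l)\big)\quad\text{for }l\to m. \tag{8}$$

Choose sites $s_\pm$ with $F(s_\pm)=\pm1$, and define

$$c_\sigma(m)=a(1-\sigma F(m)),\qquad n_\sigma(t,m)=t+D-d(s_\sigma,m).$$

We have $c_\sigma\ge0$, $c_++c_-=2a$, $c_\sigma(s_\sigma)=0$, and $1\le n_\sigma\le M$.

Let $e$, $e'$, and $e_j^\sigma$ ($0\le j\le M$) be orthonormal vectors. For $1\le k,n\le M$, put

$$b_n^\sigma=e_0^\sigma+\frac1{\sqrt M}\sum_{j=1}^ne_j^\sigma,\qquad q_k^\sigma=-\frac kMe_0^\sigma+\frac1{\sqrt M}\sum_{j=1}^ke_j^\sigma .$$

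Both vectors have squared norm at most 2, and $\langle q_k^\sigma,b_n^\sigma\rangle=-(k-n)_+/M$, where $x_+=\max\{x,0\}$.

*Targets:* For each $(t,m)$, abbreviate $n_\sigma=n_\sigma(t,m)$ and define

$$v^{t,m}=\sum_\sigma c_\sigma(m)\,b^\sigma_{n_\sigma},\qquad p^{t,m}=\frac{64a^2}\kappa\big(2t+\pi(m)\big)+\frac{16a^2}M(n_++n_-),$$

$$\zeta^{t,m}=\sqrt{W+p^{t,m}-\|v^{t,m}\|^2},\qquad\tilde w^{t,m}=\sqrt W\,e+\zeta^{t,m}e'+v^{t,m}.$$

Since $2t+\pi(m)\le2M$, condition (7) gives

$$0<p^{t,m}\le\frac{136a^2M}\kappa\le\frac W4,\qquad\|v^{t,m}\|^2\le8a^2\le\frac W4,\qquad\zeta^{t,m}\ge\sqrt{W/2}. \tag{9}$$

Also, $\|\tilde w^{t,m}\|^2=2W+p^{t,m}$. At a fixed site, $p^{t,m}$ increases in each round by

$$\lambda=\frac{128a^2}\kappa+\frac{32a^2}M,\qquad\text{where}\quad\frac{128a^2}\kappa<\lambda\le\frac{136a^2}\kappa. \tag{10}$$

*Keys:* These are the vectors $u_k^\sigma=e/\sqrt W+q_k^\sigma$ for $1\le k\le M$. Their margins at the targets are

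$$\langle u_k^\sigma,\tilde w^{t,m}\rangle=1-\frac{c_\sigma(m)\,\big(k-n_\sigma(t,m)\big)_+}M. \tag{11}$$

*Locks:* These are the vectors $\ell^{t,m}$ defined by

$$\tilde w^{t,m}=\beta^{t,m}\ell^{t,m}+\frac W2\big(u^+_{n_+}+u^-_{n_-}\big),\qquad\beta^{t,m}=\|\tilde w^{t,m}\|^2-W. \tag{12}$$

Let $A^{t,m}=\{\ell^{t,m},u^+_{n_+},u^-_{n_-}\}$. These are the intended SVs of site $m$ in round $t$. By (11) and (12), all three have margin 1 at $\tilde w^{t,m}$. They are linearly independent: only the lock has an $e'$ component, and of the two keys only $u^\sigma_{n_\sigma}$ has an $e_1^\sigma$ component.

*Placement:* Site $m$ owns the locks $\ell^{1,m},\dots,\ell^{T,m}$ and a copy of each of the two keys $u^\sigma_{n_\sigma(1,m)}$. Site $s_\sigma$ also owns the keys $u_k^\sigma$ with $D+1<k\le M$. Finally, we replicate each of the two last keys $u_M^\sigma$ at its owner, so that its copies make up one third of the data set.

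Each copy is a separate sample. We call the key or lock that it copies its *type*.

### B. Margins Along the Trajectory

*Lemma 5—Small Steps:* Let $t<t'$, and let $m'=m$ or $m\to m'$. Use primes for quantities at $(t',m')$ and no primes for those at $(t,m)$. Then $n'_\sigma\ge n_\sigma$, $p'>p$, and

$$\langle\tilde w,\tilde w'-\tilde w\rangle\ge\tfrac18(p'-p),\qquad\langle\tilde w',\tilde w-\tilde w'\rangle\ge-\tfrac78(p'-p).$$

*Proof:* The inequality $n_\sigma'\ge n_\sigma$ follows from $d(s_\sigma,m')\le d(s_\sigma,m)+1$. The four terms in

$$v'-v=\sum_\sigma\Big[(c'_\sigma-c_\sigma)\,b^\sigma_{n_\sigma}+c'_\sigma\big(b^\sigma_{n'_\sigma}-b^\sigma_{n_\sigma}\big)\Big]$$

are orthogonal. Using (8) when $m'\ne m$, we obtain

$$\begin{aligned}\|v'-v\|^2&\le4a^2\big(F(m')-F(m)\big)^2+\frac{4a^2}M\sum_\sigma(n'_\sigma-n_\sigma)\\&\le\frac{16a^2}\kappa\big(t'-t+\pi(m')-\pi(m)\big)+\frac{4a^2}M\sum_\sigma(n'_\sigma-n_\sigma)\\&<\tfrac14(p'-p).\end{aligned}$$

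In particular, $p'>p$. By (9),

$$|\zeta'-\zeta|=\frac{|\zeta'^2-\zeta^2|}{\zeta'+\zeta}\le\frac{(p'-p)+\sqrt W\,\|v'-v\|}{\sqrt{2W}},$$

so

$$(\zeta'-\zeta)^2\le\frac{(p'-p)^2}W+\|v'-v\|^2\le\tfrac12(p'-p).$$

Therefore $\|\tilde w'-\tilde w\|^2\le\frac34(p'-p)$. Both claimed inequalities follow from this bound and $\|\tilde w'\|^2-\|\tilde w\|^2=p'-p$. ∎

*Lemma 6—Inactive Locks:* We have $\langle\ell^{t,m},\tilde w^{t',m'}\rangle>1$ in each of the following cases:

1) $t'>t$, and $m'=m$ or $m\to m'$;
2) $t'<t$ and $m'=m$.

*Proof:* Use primes as in Lemma 5. Equations (11) and (12) give

$$\beta\big(\langle\ell,\tilde w'\rangle-1\big)=\langle\tilde w,\tilde w'-\tilde w\rangle+\frac W{2M}\sum_\sigma c'_\sigma\,(n_\sigma-n'_\sigma)_+ .$$

In case 1), the first term on the right is positive by Lemma 5, and the second is zero.

In case 2), apply Lemma 5 with the two rounds interchanged. By (10), the first term is at least $-136a^2(t-t')/\kappa$. Since $n_\sigma-n_\sigma'=t-t'$ and $c'_++c'_-=2a$, the second term equals $Wa(t-t')/M$. By (7), this is at least $640a^2(t-t')/\kappa$. ∎

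Let $U^{t,m}$ consist of the types owned by $m$, together with all members of $A^{s,l}$ for $s<t$ and $l\to m$. These are the types that site $m$ holds if the run goes as intended.

*Lemma 7—Consistency:* Each member of $A^{t,m}$ is owned by $m$ or belongs to $A^{t-1,l}$ for some link $l\to m$. At $\tilde w^{t,m}$, every key in $U^{t,m}$ has margin 1, and every lock in $U^{t,m}$ other than $\ell^{t,m}$ has margin greater than 1.

*Proof:* Site $m$ owns $\ell^{t,m}$. It owns the key $u^\sigma_{n_\sigma(t,m)}$ if $t=1$ or $m=s_\sigma$. Otherwise, let $l$ precede $m$ on a shortest path from $s_\sigma$. Then $n_\sigma(t-1,l)=n_\sigma(t,m)$, so this key belongs to $A^{t-1,l}$.

If $u_k^\sigma\in U^{t,m}$, then either $m=s_\sigma$ or, by Lemma 5, $k\le n_\sigma(t,m)$. In both cases, (11) equals 1. The statement about locks is Lemma 6. ∎

### C. From the Trajectory to a Data Set

Two degeneracies remain. Unused keys lie exactly on the margin, and some samples coincide. A small perturbation removes both.

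*Lemma 8—Realization:* The samples can be perturbed by an arbitrarily small amount so that, with $\gamma=6W$, the following statements hold.

1) The Gram matrix is positive definite, $R<2$, and $h^*\le5W/2$.
2) In DPSVM and in every forgetful variant, for all $t\le T$, the set $V^{t,m}$ consists of the samples in $S^{t,m}$ whose types lie in $A^{t,m}$.
3) The vector $w^{t,m}$ is arbitrarily close to $\tilde w^{t,m}$, and $h^{t,m}$ is arbitrarily close to $W+p^{t,m}/2$.

*Proof:* *First perturbation.* Introduce new orthonormal vectors $\hat e_j^\sigma$ ($1\le j\le M$) and a small $\eta>0$. Add $\eta\sum_\sigma\hat e^\sigma_{n_\sigma(t,m)}$ to $\tilde w^{t,m}$, and add $\eta\sum_{j\ne k}\hat e_j^\sigma$ to $u_k^\sigma$. Redefine the locks by (12).

The margin (11) is unchanged for $k=n_\sigma(t,m)$ and increases by $\eta^2$ for every other $k$. The finitely many strict inequalities of Lemma 7 persist when $\eta$ is small. Thus the members of $A^{t,m}$ remain independent and have margin 1 at $\tilde w^{t,m}$, while all other types in $U^{t,m}$ have margin greater than 1.

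*Second perturbation.* Fix $\eta$. Let sample $i$ be its type plus $\sqrt\delta\,o_i$, where the $o_i$ are further orthonormal vectors and $\delta>0$. This adds $\delta I$ to the Gram matrix, so every local problem has a unique solution.

Consider any set $S$ of samples whose types include $A^{t,m}$ and lie in $U^{t,m}$. Let $N_1,N_2,N_3\ge1$ count its samples of the three types in $A^{t,m}$, and let $\Gamma$ be the Gram matrix of these types. By (12), $\Gamma^{-1}\mathbf 1=(\beta^{t,m},W/2,W/2)^T$. Put

$$\theta=\big(\Gamma+\delta\,\mathrm{diag}(1/N_1,1/N_2,1/N_3)\big)^{-1}\mathbf 1 .$$

Give each sample of the $j$th type the multiplier $\theta_j/N_j$, and give all other samples the multiplier zero.

A sample of the $j$th type has margin $(\Gamma\theta)_j+\delta\theta_j/N_j=1$. As $\delta\to0$, we have $\theta\to\Gamma^{-1}\mathbf 1$, and the weight vector tends to $\tilde w^{t,m}$. For small $\delta$, therefore, the nonzero multipliers lie in $(0,\gamma)$, and all other samples in $S$ have margin greater than 1. By (1), this is the solution on $S$. Its value is half the squared norm of its weight vector.

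There are finitely many choices of $(t,m,S)$, so one $\delta$ serves for all of them. Induction on $t$, using the first statement of Lemma 7, proves 2) and 3).

*Norms and optimal value.* Before perturbation, each key has norm at most $\sqrt{2+1/W}<1.46$. By (9) and (12), each lock has norm less than $1.5/\sqrt W+1.46\le1.96$. Hence $R<2$ after a small perturbation.

Finally, let $w^\circ=\sqrt W\,e+2\sqrt W\,e'$. After both perturbations, every key has margin 1 at $w^\circ$, and every lock has margin

$$\frac{2\sqrt W\,\zeta^{t,m}}{\beta^{t,m}}\ge\frac{\sqrt2\,W}{5W/4+2\eta^2}>1 .$$

Thus, for every $\alpha\ge0$,

$$J(\alpha)\le\langle w(\alpha),w^\circ\rangle-\tfrac12\|w(\alpha)\|^2\le\tfrac12\|w^\circ\|^2=\frac{5W}2.\qquad∎$$

*Theorem 2:* Let $G$ be any SCN. In each case below, there is a hard-margin instance with a linear kernel, a positive definite Gram matrix, and $R^2h^*\le B$, on which DPSVM and all its forgetful variants behave as stated.

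a) Let $B\ge90$, $0<\varepsilon\le1/100$, and $B/\varepsilon\ge10^7$. Every site has $h^{t,m}<(1-\varepsilon)h^*$ in every round $t\le10^{-7}\kappa B/\varepsilon$.

b) Let $B\ge10^6$. Every site misclassifies at least one third of the training set in every round $t\le10^{-6}\kappa B$.

In these rounds, from round $D+1$ onward, every site has exactly three SVs.

*Proof:* Put $W=B/10$. Lemma 8 then gives $R^2h^*\le B$ and $\gamma>2h^*$.

For a), take $a=100\varepsilon$ and $M=\lfloor W\kappa/(640a)\rfloor$. Condition (7) holds, and $M\ge W\kappa/(1280a)$. In particular, $M/4\ge10^{-7}\kappa B/\varepsilon$. If $t\le M/4$, then $T-t\ge M/2$, because $D\le\kappa\le M/4$. By (10),

$$\tfrac12\big(p^{T,m}-p^{t,m}\big)>\frac{32a^2M}\kappa\ge\frac{aW}{40}=\frac{5\varepsilon W}2\ge\varepsilon h^* .$$

For a small enough perturbation, Lemma 8 gives $h^*-h^{t,m}\ge h^{T,m}-h^{t,m}>\varepsilon h^*$.

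For b), take $a=3$ and $M=\lfloor W\kappa/5760\rfloor$. Again (7) holds, and $M/4\ge10^{-6}\kappa B$. If $t\le M/4$, then $n_\sigma(t,m)\le M/2$. At each site, $c_\sigma(m)\ge3$ for some $\sigma$. For this $\sigma$, (11) shows that $u_M^\sigma$ has margin at most $-1/2$ before perturbation. Its copies, which form one third of the data, are therefore misclassified.

If $D+1\le t<T$, then $D+1\le n_\sigma(t,m)<M$. Each type in $A^{t,m}$ then occurs only once in the data set, so there are exactly three SVs.

It remains to put the data in the form $x_i=[z_i;1]$. Let $Q$ be the Gram matrix from Lemma 8. Choose any labels, and put $Y=\mathrm{diag}(y_i)$. For large $\tau$, the matrix $\tau YQY-\mathbf 1\mathbf 1^T$ is positive definite, so it is the Gram matrix of some $z_1,\dots,z_N\in\mathbf R^N$. The vectors $y_i[z_i;1]$ then have Gram matrix $\tau Q$. With penalty $\gamma/\tau$, this scaling preserves the SV sets, the margins, the relative errors, and $R^2h^*$. ∎

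The instance has $N=O(LM)$ samples. For a small enough perturbation, every local value increases in every round up to $T$, so the stopping rule of [1] is not triggered early. Letting $\varepsilon\to0$ also shows that the time to exact termination has no bound in terms of $G$ and $B$ alone.

## V. NETWORK CONFIGURATION

Theorems 1 and 2 reduce the worst-case comparison of topologies to the computation of $\kappa$.

### A. Electrical Interpretation

A *unit circulation* $\mu$ gives the links nonnegative weights of total 1, with equal inflow and outflow at each site. Replace each link by a resistor whose conductance is its weight. Let $\mathrm{Res}_\mu(l,m)$ be the resulting effective resistance between $l$ and $m$.

*Proposition 1:* A function $f$ belongs to an admissible pair if and only if the mean of $(f(l)-f(m))^2$ over the links of each simple directed cycle is at most 1. Moreover,

$$\kappa(G)=\max_{l\ne m}\ \min_\mu\ \mathrm{Res}_\mu(l,m).$$

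*Proof:* Summing (5) around a cycle proves necessity. Conversely, give each link $l\to m$ the weight $(f(l)-f(m))^2-1$. If no cycle has positive weight, let $\pi(m)$ be the largest weight of a walk ending at $m$. This $\pi$ satisfies (5).

Put $E_\mu(f)=\sum_{i\to j}\mu_{ij}(f(i)-f(j))^2$. Unit circulations are the convex combinations of uniform weights on simple cycles. The cycle condition therefore says that $\max_\mu E_\mu(f)\le1$.

Fix $l\ne m$. By homogeneity, the largest admissible value of $(f(l)-f(m))^2$ is the reciprocal of $\min_f\max_\mu E_\mu(f)$, where $f(l)=1$ and $f(m)=0$. Truncating $f$ to $[0,1]$ does not increase $E_\mu$, so both variables range over compact convex sets. The minimax theorem allows us to interchange $\min$ and $\max$. Finally, $\min_fE_\mu(f)=1/\mathrm{Res}_\mu(l,m)$ by the Dirichlet principle. ∎

### B. Comparison of Topologies

The binary cascade with $P\ge2$ layers has $L=2^P-1$ sites. They form a complete binary tree whose links point toward the root, and the root has a link to every leaf.

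*Proposition 2:*

1) Adding a link never increases $\kappa$.
2) If $D_0$ is the diameter with link directions ignored, then $\kappa\ge D_0^2$. In particular, $\kappa=D^2$ when all links are two-way.
3) If one site is joined to every other site by a link in at least one direction, then $D\le\kappa\le4D$.
4) The directed ring has $\kappa=\lfloor L^2/4\rfloor$.
5) The binary cascade with $P$ layers has $\kappa=4\lfloor P^2/4\rfloor$.

*Proof:* Statement 1) holds because a new link adds a constraint to (5). For 2), take $\pi=0$, and let $f$ be the undirected distance from one end of a diametral pair. For 3), inequality (6) shows that every value of $f$ is within $\sqrt D$ of its value at the special site.

For 4), the upper bound follows from (6). For equality, put $k=\lfloor L/2\rfloor$. Let $f$ rise linearly from 0 to $\sqrt{k(L-k)}$ over $k$ links and fall linearly to 0 over the others. The squared increments sum to $L$, so Proposition 1 applies.

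For 5), every site lies on a cycle of length $P$ through the root. By (6), every value of $f$ is within $\sqrt{\lfloor P^2/4\rfloor}$ of its value at the root. For equality, regard the depths as a ring of length $P$, and take the optimal function for this ring that vanishes at the root. Use this function on one subtree and its negative on the other. Every simple cycle consists of the root and a path in one subtree, so Proposition 1 applies again. ∎

TABLE I
EXCHANGE RESISTANCE OF SOME NETWORKS

| Network | Diameter | $\kappa$ |
|---|---|---|
| Complete | $1$ | $1$ |
| Two-way star, $L\ge3$ | $2$ | $4$ |
| Two-way path | $L-1$ | $(L-1)^2$ |
| Directed ring | $L-1$ | $\lfloor L^2/4\rfloor$ |
| Directed ring with links from all other sites to one site | $L-1$ | $\Theta(L)$ |
| Binary cascade | $\Theta(\log L)$ | $\Theta(\log^2L)$ |
| Binary cascade with links from the root to all other sites | $\Theta(\log L)$ | $\Theta(\log L)$ |

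Statement 1) is a worst-case counterpart of the observation in [1] that denser networks tend to be faster. Density alone, however, does not determine the rate. A star is sparse and has $\kappa=4$. A clique on half the sites, with the other half attached as a two-way path, has constant density and $\kappa=\Theta(L^2)$. The two rings in Table I show that the diameter does not determine the rate either.

The last two rows suggest a change to the cascade. If the root feeds its SVs to every layer, the worst-case number of rounds falls by a factor of order $\log L$. Each site still has at most three incoming links. Every network with this restriction has $L<3^{D+1}$, and hence $\kappa\ge D\ge\log_3L-1$. The modified cascade is thus optimal among such networks, up to a constant factor.

### C. Effect of Relaying

Suppose that each site, besides sending its SVs, relays every vector the first time it receives it.

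*Corollary 1:* With this rule, and under the assumptions of Theorem 1a), every site has relative error at most $\varepsilon$ after $1+521DB/\varepsilon$ rounds.

*Proof:* Section III uses only two properties of (4): working sets never shrink, and $V^{t,l}\subseteq S^{t+1,m}$ on every link. With relaying, $V^{t,l}\subseteq S^{t+D,m}$ for all sites $l,m$. The rounds $1,1+D,1+2D,\dots$ therefore have both properties for the complete network, whose exchange resistance is 1. ∎

On a directed ring or any two-way network, relaying thus saves a factor of order $D$ in the worst-case number of rounds.

## VI. CONCLUSION AND FUTURE RESEARCH

We have determined, up to absolute constants, the worst-case convergence rate of synchronous DPSVM on every SCN, for arbitrary placement and unrestricted dimension. For $B$ large enough and $\varepsilon$ small enough, the conclusions are as follows.

- Relative error $\varepsilon$ takes $\Theta(\kappa(G)B/\varepsilon)$ rounds. The network enters only through its exchange resistance.
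- The lower bound holds even though every site has only three SVs from round $D+1$ onward, throughout the slow phase. Keeping all received vectors does not avoid it.
- On two-way networks the dependence on the diameter is quadratic. Relaying reduces it to at most linear.

These results count rounds rather than processor time, and the lower bound concerns SV exchange rather than arbitrary protocols. Its instances are adversarially placed and have growing dimension, so they do not conflict with the fast convergence observed in [1] and [6]. We leave open whether $\kappa(G)$ still governs the worst case in fixed dimension, and whether forgetful variants can be slower than Theorem 1 allows.
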